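\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem*{remark}{Remark}
\newcommand\norm[1]{\left\lVert#1\right\rVert}
\newcommand\abs[1]{\left|#1\right|}
\newcommand\x{\mathbf{x}}
\newcommand\y{\mathbf{y}}
\newcommand\z{\mathbf{z}}
\newcommand\bd{\operatorname{bd}}

\begin{document}

\title{A Short Proof of Stability for Parent Systems\\ Controlled Through Swarms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note considers the stability theorem of Crandall and Wickenheiser for a parent system driven by a swarm. The closed loop is taken to be continuous, with a continuously differentiable, positive definite Lyapunov function for each subsystem. If the dissipation dominates the coupling at every nonzero tracking error, then the origin is stable and, near it, the tracking error tends to zero while the other states stay bounded. The original proof obtains convergence from the LaSalle--Yoshizawa theorem. Here it is obtained from the sign of one derivative, with no appeal to Barb\u{a}lat's lemma, uniform continuity, or limit sets. The result under state constraints follows at once. A counterexample shows that it is not enough to assume domination only where the parent and swarm errors are both nonzero.
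\end{abstract}

\begin{IEEEkeywords}
Swarms, Cascaded Systems, Lyapunov Methods, Partial Stability.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{ group} of robots can move a body that none of them could move alone. Crandall and Wickenheiser \cite{CW} treat such a body as a parent system and summarize the swarm's action on it by a few variables, following the abstractions of Belta and Kumar \cite{Belta}. One controller is designed for the parent and another for the swarm. Their main result, Theorem 1 of \cite{CW}, says when the two can be used together.

The sum $V$ of the two Lyapunov functions decreases only while the tracking error $\z$ is nonzero. It says little about other states, such as parameter estimates, and need not tend to zero. The difficulty is to show that $\z \to 0$ nevertheless. In \cite{CW} this step is delegated to the LaSalle--Yoshizawa theorem \cite[Theorem 8.4]{Khalil}. The proof of that theorem shows that the dissipation rate is integrable, shows that it is uniformly continuous in time, and then applies Barb\u{a}lat's lemma \cite{Barbalat}.

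Several other routes are available. Farkas and Wegner \cite{FW} prove Barb\u{a}lat's lemma directly by averaging over short time windows, which still calls for an integral estimate and a modulus of continuity. Tao's variant \cite{Tao} requires a square-integrable error, which the hypotheses here do not supply. LaSalle's principle \cite{LaSalle} applies, but rests on the invariance of limit sets and hence on how solutions depend on their initial data. Karafyllis and Chaillet \cite{KC}, and later Chaillet, Karafyllis, and Wang \cite{CKW}, need only a one-sided bound on a derivative, and work through an extension of Barb\u{a}lat's lemma. Convergence of part of the state under a bounded vector field is itself classical, going back to Marachkov's theorem and its partial-stability form \cite{PR,RHL}.

In this note, we replace these tools by the function
\[
U = \norm{\z}^2 - k\left(V - V_\infty\right),
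\]
where $V_\infty$ is the limit of $V$ along the solution. Given $\epsilon>0$, a large $k$ makes $\dot U \geq 1$ whenever $U > \epsilon$. Since $U$ is bounded, it can never exceed $\epsilon$, and $\z \to 0$ follows. The only facts used about differential equations are that solutions exist and can be continued while they remain in a compact set.

The proposed argument draws on two old ideas. Combining a Lyapunov function with an auxiliary function is due to Matrosov \cite{Matrosov}, and families of such functions were used by Salvadori \cite{Salvadori}. A function that must keep growing once it passes a threshold is the device behind Chetaev's instability theorem \cite[Theorem 4.3]{Khalil}. Our contribution is to use that device on $U$ to prove convergence, which we have not seen done elsewhere.

Section \ref{sec:method} states and proves the theorem and its constrained version. Section \ref{sec:example} applies it to a tilting plane. The appendices, which the proof does not use, discuss two points in the wording of \cite{CW} and extend the argument to nonsmooth signals.

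\section{Method}
\label{sec:method}

\subsection{Abstraction of the Swarm}
Let $\x_p$ be the parent state and $\mathbf{a}$ the abstract state of the swarm, both measured from their desired values. As in \cite{CW}, we split $\x_p = (\z_p,\y_p)$ and $\mathbf{a} = (\z_a,\y_a)$. The error $\z = (\z_p,\z_a)$ must converge, while $\y = (\y_p,\y_a)$ need only stay bounded. With $\x = (\z,\y)$, the closed loop is
\begin{equation}
\dot{\x} = F(\x),
\label{eq:system}
\end{equation}
where $F$ is continuous on an open set $X$ containing the origin. This includes the pair $\dot{\x}_p = f_p'(\x_p)$, $\dot{\mathbf{a}} = f_a'(\mathbf{a})$ of \cite{CW}, and also lets each subsystem depend on the other. Solutions are taken to be maximal and need not be unique.

Let $V_p(\x_p)$ and $V_a(\mathbf{a})$ be Lyapunov candidates, meaning that each is continuously differentiable and positive definite in its own argument. Then $V = V_p + V_a$ is positive definite on $X$. A dot denotes the derivative along \eqref{eq:system}, so $\dot V = \nabla V \cdot F$ is a continuous function of the state.

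\subsection{Constraint Considerations}
The hypotheses will be imposed on a neighborhood $D \subseteq X$ of the origin, which in \cite{CW} is a product of domains for the four blocks of $\x$. Constraints restrict the state further. One construction handles both restrictions.

\begin{definition}[Admissible Region]
A set $G \subseteq D$ is admissible if it is a bounded neighborhood of the origin whose closure $\overline{G}$ lies in $X$. For such a set, let
\begin{equation}
c(G) = \min_{\bd(G)} V, \qquad S(G) = \left\{ \x \in G \mid V(\x) < c(G) \right\},
\label{eq:region}
\end{equation}
where $\bd(G)$ is the boundary of $G$.
\end{definition}

Every small ball about the origin is admissible. Since $\bd(G)$ is compact and omits the origin, $c(G) > 0$. The set $S(G)$ contains no point of $\bd(G)$, so it is an open neighborhood of the origin.

\subsection{Stability}
We begin with the unconstrained case. The functions $-W_p$, $-W_a$, $C_p$, $C_a$ below are those written $\dot V_p'$, $\dot V_a'$, $\dot V_{pc}$, $\dot V_{ac}$ in \cite{CW}. They are not required to be continuous.

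\begin{theorem}[{\cite[Theorem 1]{CW}}]
\label{thm:main}
Let $F$, $V_p$, and $V_a$ be as above. Suppose that on $D$
\begin{equation}
\dot V_p \leq -W_p(\z_p) + C_p(\z), \qquad \dot V_a \leq -W_a(\z_a) + C_a(\z),
\label{eq:bounds}
\end{equation}
where $W_p$ and $W_a$ are positive definite, $C_p(0) + C_a(0) = 0$, and
\begin{equation}
\abs{C_p(\z) + C_a(\z)} < W_p(\z_p) + W_a(\z_a) \quad \text{whenever } \z \neq 0.
\label{eq:dominate}
\end{equation}
Then the origin is stable. For every admissible $G$, each solution starting in $S(G)$ exists and remains in $S(G)$ for all $t \geq 0$, the states $\y_p$ and $\y_a$ stay bounded, and $\z_p \to 0$ and $\z_a \to 0$ as $t \to \infty$.
\end{theorem}

\begin{proof}
Adding the inequalities \eqref{eq:bounds} shows that $\dot V \leq 0$ on $D$, with $\dot V < 0$ wherever $\z \neq 0$.

Let $\x(0) \in S(G)$. The set $K = \{\x \in \overline{G} \mid V(\x) \leq V(\x(0))\}$ is compact and misses $\bd(G)$, so it lies in $S(G)$. Because $V$ does not increase while the solution is in $G$, the solution never reaches $\bd(G)$. Hence it stays in $K$, it exists for all $t \geq 0$, and $V(\x(t))$ decreases to a limit $V_\infty$. Taking $G$ to be an arbitrarily small ball gives stability.

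Now fix $\epsilon > 0$. On the compact set $K \cap \{\norm{\z}^2 \geq \epsilon\}$, the function $\dot V$ is at most a negative constant and $\z^T\dot{\z}$ is bounded. Thus, for $k>0$ large enough,
\begin{equation}
U = \norm{\z}^2 - k\left(V - V_\infty\right) \quad \text{satisfies} \quad \dot U = 2\z^T\dot{\z} - k\dot V \geq 1
\label{eq:U}
\end{equation}
on this set. Along the solution $U \leq \norm{\z}^2$, so $\dot U \geq 1$ whenever $U > \epsilon$. If $U$ ever exceeded $\epsilon$, it would therefore go on increasing at rate at least $1$ forever. But $U$ is bounded on $K$. So $U \leq \epsilon$ at all times, that is,
\begin{equation}
\norm{\z(t)}^2 \leq \epsilon + k\left(V(\x(t)) - V_\infty\right) \quad \text{for all } t \geq 0.
\label{eq:estimate}
\end{equation}
The right side tends to $\epsilon$, and $\epsilon$ was arbitrary. Hence $\z \to 0$.
\end{proof}

Inequality \eqref{eq:estimate} has a simple meaning. Every reduction of a large error is paid for by a drop in $V$, so the error must be small once $V$ has little left to lose.

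\begin{remark}
Boundedness of $G$ served only to make $c(G)$ positive and $K$ compact. If $X$ is the whole space and $V$ is radially unbounded, then any neighborhood $G \subseteq D$ of the origin may be used, with $c(G) = \infty$ when $\bd(G)$ is empty. This covers domains that leave $\y$ unrestricted, and gives global convergence of $\z$ when $D = X$.
\end{remark}

\begin{remark}
In \cite{CW}, condition \eqref{eq:dominate} is written for $\z_p \neq 0$, $\z_a \neq 0$. We read this as $(\z_p,\z_a) \neq 0$, which is what the proof there needs. The two readings agree if the coupling terms vanish when either error does. Without that proviso, the other reading makes the theorem false. Also, the statement in \cite{CW} asks only for some neighborhood $S$, but its proof names the set \eqref{eq:region} with $G = D$ and $\leq$ in place of $<$. The level $V = c(G)$ cannot be included in general. Appendix \ref{apx:examples} gives both counterexamples.
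\end{remark}

We turn next to constraints. Let $D_c$ be the set of states that are permitted. In \cite{CW} it is a product $D_{pc} \times D_{ac}$ of deviations small enough to keep the parent and abstract states within their limits, but its form plays no role here. The following gives the guarantee of \cite[Theorem 2]{CW}.

\begin{theorem}
\label{thm:constrained}
Assume the hypotheses of Theorem \ref{thm:main}. Let $G$ be admissible, let $D_c$ be a neighborhood of the origin, and put $S_c = S\left(S(G) \cap D_c\right)$. Then $S_c$ is a neighborhood of the origin. Every solution starting in $S_c$ is bounded, remains in $D_c$ for all $t \geq 0$, and satisfies $\z \to 0$.
\end{theorem}

\begin{proof}
The set $S(G) \cap D_c$ is admissible. Apply Theorem \ref{thm:main} to it.
\end{proof}

If the origin belongs to $D_c$ but not to its interior, the region defined in \cite{CW} is the origin alone. A solution starting there stays there, since $V$ cannot increase.

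\section{Example Case}
\label{sec:example}
To show a case in which $V$ does not tend to zero, we use the tilting plane of \cite{CW} with viscous friction of unknown coefficient $\gamma$. In nondimensional units, the tilt angle obeys
\begin{equation}
\frac{d}{dt}\left(I\dot\theta\right) + \gamma\dot\theta = -\tau_s\cos\theta, \qquad I = J + J_s,
\end{equation}
where $J>0$ is the inertia of the plane, and $\tau_s$ and $J_s$ are the torque and inertia of the swarm. Fix a desired inertia $J_{sd} > 0$ and let $\z_a = (e_\tau,e_J) = (\tau_{sd} - \tau_s,\ J_{sd} - J_s)$. We assume that the swarm controller enforces $\dot{\z}_a = -\kappa\z_a$, as the single integrator design in \cite{CW} is built to do.

For the parent, set $s = \theta + I\dot\theta$ and use the adaptive law
\begin{equation}
\tau_{sd}\cos\theta = (1 - \hat\gamma)\dot\theta + \frac{s + \theta}{I}, \qquad \dot{\hat\gamma} = -s\dot\theta.
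\end{equation}
With $\z_p = (\theta,s)$ and $y = \hat\gamma - \gamma$, the closed loop is
\begin{equation}
\dot\theta = \frac{s - \theta}{I}, \qquad \dot s = y\dot\theta - \frac{s + \theta}{I} + e_\tau\cos\theta, \qquad \dot y = -s\dot\theta.
\end{equation}
Let $D$ be the set where $\abs{\theta} < \theta_{max} < \pi/2$ and $\abs{e_J} < J_{sd}$, so that $J < I < I_{max} = J + 2J_{sd}$. For $V_p = \frac12(\norm{\z_p}^2 + y^2)$ and $V_a = \frac12\norm{\z_a}^2$ we find
\begin{equation}
\dot V_p = -\frac{\norm{\z_p}^2}{I} + s e_\tau\cos\theta \leq -\frac{\norm{\z_p}^2}{I_{max}} + \norm{\z_p}\norm{\z_a}, \qquad \dot V_a = -\kappa\norm{\z_a}^2.
\end{equation}
Condition \eqref{eq:dominate} holds when $\kappa > I_{max}/4$. Theorem \ref{thm:main} then shows that every solution with $\norm{\x(0)} < \min\{\theta_{max},J_{sd}\}$ respects the tilt limit and has $\z \to 0$. Every state with $\z = 0$ is an equilibrium, whatever the value of $y$. Thus $V_\infty$ can be positive, and no Lyapunov function for this system has a negative definite derivative.

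\section{Conclusion}
We give a self-contained proof of the general stability theorem for parent systems controlled through swarms, assuming that the coupling is dominated at every nonzero error. The convergence step consists of showing that the function $U$ cannot cross the level $\epsilon$. The constrained theorem is the same statement on a smaller region. We do not revisit the particular controllers of \cite[Theorems 3--8]{CW}.

\appendices

\section{Two Counterexamples}
\label{apx:examples}
First we show that \eqref{eq:dominate} cannot be restricted to points where both errors are nonzero. Take scalar states with $\dot z_p = 0$ and $\dot z_a = -z_a/2$, and let
\[
V_p = W_p = C_p = z_p^2, \qquad V_a = W_a = z_a^2, \qquad C_a = 0.
\]
Then \eqref{eq:bounds} holds, and the inequality in \eqref{eq:dominate} holds whenever $z_a \neq 0$. Yet $z_p$ is constant.

Next we show that the level $V = c(G)$ must in general be left out of \eqref{eq:region}. Take
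\[
\dot z_p = -z_p, \qquad \dot z_a = -z_a, \qquad \dot y_p = \max\{y_p - 1, 0\}
\]
on $X = \mathbb{R}^3$, with $G = D = (-2,2)^3$ and
\[
V_p = z_p^2 + 1 - \left(\max\{1 - y_p^2, 0\}\right)^2, \qquad V_a = z_a^2.
\]
Here $\dot V_p = -2z_p^2$ and $\dot V_a = -2z_a^2$, so the hypotheses of Theorem \ref{thm:main} hold with no coupling, and $c(G) = 1$. The solution starting at $\z = 0$, $y_p = 3/2$ has $V = 1$ and $y_p \to \infty$. On the other hand, a solution starting in the interior of $G$ with $V = c(G)$ and $\z \neq 0$ always enters $S(G)$ immediately, so the theorem applies to it.

\section{Extension to Nonsmooth Signals}
\label{apx:signals}
Time-varying or discontinuous feedback falls outside \eqref{eq:system}. The convergence step carries over to absolutely continuous solutions in the following form, with $v$ in the role of $V$ and $w$ in the role of $\norm{\z}^2$.

\begin{proposition}
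\label{prop:signals}
Let $v,w : [0,\infty) \to [0,\infty)$ be locally absolutely continuous, with $v$ nonincreasing, and let $r > 0$ and $M \geq 0$. Suppose that $\dot w \geq -M$ at almost every time when $w < r$. Suppose also that for each $\epsilon > 0$ there is $\mu > 0$ such that $\dot v \leq -\mu$ at almost every time when $w \geq \epsilon$. Then $w \to 0$.
\end{proposition}

\begin{proof}
The function $q = \min\{w,r\}$ is locally absolutely continuous. It has $\dot q \geq -M$ almost everywhere, since its derivative vanishes, where it exists, at any time $t>0$ when $q$ takes its largest value $r$. Fix $\epsilon>0$, let $v_\infty = \lim v$, and put $U = q - k(v - v_\infty)$ with $k = (M+1)/\mu$. Since $U \leq w$, we have $\dot U \geq 1$ at almost every time when $U > \epsilon$. Since $U \leq r$, it follows as before that $U \leq \epsilon$ at all times. Hence $\limsup q \leq \epsilon$ for every $\epsilon>0$, and so $w \to 0$.
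\end{proof}

\begin{remark}
In case ii) of \cite[Theorem 2]{CKW}, nonnegative functions satisfy $\dot V \leq -\rho(W)$, $\dot Q \leq 0$, and $\dot W \geq -\gamma(Q)$ along forward complete solutions. Here $\rho$ is continuous and positive definite, $\gamma$ is continuous, and either $\liminf_{s\to\infty}\rho(s) > 0$ or $W$ is bounded in terms of $Q$. The authors leave open whether the bound on $\dot W$ may be imposed only for small $W$. It may. Along each solution $Q$ is bounded, which supplies $M$, and either alternative supplies $\mu$. Proposition \ref{prop:signals} then gives $W \to 0$, from which their conclusion is drawn.
\end{remark}

\end{document}
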